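# A short proof of the null limit of a test for common structure in high-dimensional factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düker and Pipiras test whether two high-dimensional factor models have the same loading space. They project one series onto estimates of the two spaces and compute a change-point statistic from the principal components of the result. Their main theorem gives this statistic a chi-squared limit under the null hypothesis. This work provides a short, self-contained proof. The statistic is invariant under a change of factor coordinates, and in suitable coordinates the estimated projections disturb the common component only to second order. Neither individual eigenvectors nor a rotation matrix need to converge. The assumptions of distinct eigenvalues and bounded loadings are no longer required, and the growth condition $T^{2/3}/d\to0$ is relaxed to $\sqrt T/d\to0$.

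## 1 Introduction

In a high-dimensional factor model, a few latent series drive many observed ones, and the loading matrix is identified only through its column space. It is therefore natural to compare two datasets by asking whether their loading spaces agree. The datasets may come from two subjects, or from the periods before and after a structural break.

Düker and Pipiras (2024), henceforth DP, turn this question into a change-point problem and apply the Wald statistic of Han and Inoue (2015). Their main result, Proposition 3.1, is the limiting null distribution of the resulting test. Their proof, the only one we know of, passes through fifteen intermediate statements proved in four appendices. It first adapts the eigenvalue and eigenvector analysis of Doz, Giannone and Reichlin (2011) to the projected data. It then follows three rotation matrices to a common limit and compares two long-run variance estimators lag by lag.

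Shorter arguments exist for a single factor model. Bai and Ng (2020) simplify the theory of principal component analysis (PCA) through matrix norms, the singular value decomposition and alternative rotation matrices. Fan and Liao (2022) obtain simple expansions by treating factor estimators as cross-sectional weighted averages. For two subsamples, Koo, Wong and Zhong (2023, Theorem 3.1) show that regressing one estimated loading matrix on the other is accurate to second order. These results do not directly cover the statistic of DP, where PCA is applied to a series whose loadings and errors already depend on two earlier PCA fits.

This work proves the result of DP with three short lemmas. One perturbation bound handles all three PCA fits, and one identity for projections shows that their combined effect is negligible. Apart from elementary linear algebra and probability, only Weyl's inequality is used without proof.

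Several ingredients are borrowed. The comparison with the statistic of the true factors follows Han and Inoue (2015) and DP. Our factor coordinates correspond to the matrix $H_{NT,1}$ of Bai and Ng (2020). The moment calculations are standard ones, as in Doz et al. (2011), and the perturbation argument is that of Davis and Kahan (1970). The positivity of the Bartlett estimator is the property emphasized by Newey and West (1987).

Section 2 recalls the testing problem. Section 3 gives the statistic, the assumptions, the result and the idea of its proof, and Section 4 concludes. The complete proof is in Appendices A and B. Appendix C settles two points in the comparison with the assumptions of DP.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Stochastic orders of matrices refer to the spectral norm, and limits are taken as $d,T\to\infty$. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\operatorname{vech}(A)$ lists its entries on and below the diagonal. Weyl's inequality states that $|\lambda_j(A+B)-\lambda_j(A)|\le\|B\|$ for symmetric $A,B$ (Horn and Johnson, 2012, Theorem 4.3.1). For $\Lambda$ of full column rank, $\Lambda^+=(\Lambda'\Lambda)^{-1}\Lambda'$.

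## 2 Hypothesis testing problem

We observe two $d$-dimensional series
$$
X_t^k=\Lambda_kF_t^k+\varepsilon_t^k,\qquad t=1,\dots,T,\quad k=1,2.
$$
The loadings $\Lambda_k$ are nonrandom $d\times r$ matrices of rank $r$, with $r$ fixed. The null hypothesis is that $\Lambda_2=\Lambda_1\Phi$ for a nonsingular $\Phi$, that is,
$$
\operatorname{col}(\Lambda_1)=\operatorname{col}(\Lambda_2). \tag{2.1}
$$
Under (2.1), $P$ denotes the orthogonal projection onto this common space. As in DP, $T$ is taken to be even. The two halves of the sample are $J_1=\{1,\dots,T/2\}$ and $J_2=\{T/2+1,\dots,T\}$.

## 3 Testing procedure

### 3.1 The test statistic

For $k=1,2$, let $\widehat P_k$ be the orthogonal projection onto the span of the $r$ leading eigenvectors of $\sum_tX_t^kX_t^{k\prime}$. This span is the column space of the PCA loadings of subject $k$. Transform the second series by
$$
Y_t=\widehat P_kX_t^2,\qquad t\in J_k,\quad k=1,2,
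$$
and set $Y=(Y_1,\dots,Y_T)'$. The columns of $\widehat F=(\widehat F_1,\dots,\widehat F_T)'$ are $\sqrt T$ times the $r$ leading orthonormal eigenvectors of $YY'$, and $\widehat\Lambda=Y'\widehat F/T$.

Let $\kappa(x)=\max\{1-|x|,0\}$ be the Bartlett kernel and $b_T>0$ a bandwidth. For a $T\times r$ matrix $G=(G_1,\dots,G_T)'$, put $u_t=\operatorname{vech}(G_tG_t'-I_r)$ and
$$
V(G)=\frac1{\sqrt T}\Big(\sum_{t\in J_1}u_t-\sum_{t\in J_2}u_t\Big),\qquad
\Omega(G)=\frac1T\sum_{s,t=1}^T\kappa\Big(\frac{s-t}{b_T}\Big)u_su_t',
$$
$$
W(G)=V(G)'\,\Omega(G)^{-1}V(G).
$$
The statistic of DP is $W(\widehat F)$. Its value when $\Omega(\widehat F)$ is singular is immaterial, since the proof shows that this event has vanishing probability.

### 3.2 Assumptions

The first three assumptions apply to each subject, with the index $k$ suppressed. The bounds hold for all $t$ and all large $d$, with a constant $M$ that does not depend on $d$ or $T$.

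**Assumption 1.** The series $\{F_t\}$ and $\{\varepsilon_t\}$ are centered, covariance stationary and independent of each other. The matrix $\Sigma_F=\mathrm EF_tF_t'$ is fixed and positive definite. With $\Gamma_\varepsilon(h)=\mathrm E\varepsilon_{t+h}\varepsilon_t'$,
$$
\sum_{h\in\mathbb Z}\|\Gamma_\varepsilon(h)\|\le M,\quad
\mathrm E\|F_t\|^4\le M,\quad
\mathrm E\|\varepsilon_t\|^4\le Md^2,\quad
\mathrm E\|\Lambda'\varepsilon_t\|^4\le Md^2 .
$$

**Assumption 2.** The eigenvalues of $\Lambda'\Lambda/d$ lie in $[1/M,M]$.

**Assumption 3.** We have $F_t=\sum_{j\ge0}C_ja_{t-j}$ and $\varepsilon_t=\sum_{j\ge0}D_jw_{t-j}$, where $\sum_j(\|C_j\|+\|D_j\|)\le M$. The series $\{a_t\}$ and $\{w_t\}$ are white noise, with $\mathrm E\|a_t\|^4\le M$ and $\mathrm E\|w_t\|^4\le Md^2$.

White noise is understood up to order four: $\{w_t\}$ is centered and serially uncorrelated with constant covariance, and for each $h$ the products $\{w_tw_{t-h}'\}$ are serially uncorrelated as well. Independent innovations are the standard example. Assumption 3 serves only to obtain
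$$
\frac1T\sum_{t=1}^TF_tF_t'\overset{p}{\to}\Sigma_F,\qquad
\frac1{dT}\Big\|\sum_{t=1}^T\varepsilon_t\varepsilon_t'\Big\|\overset{p}{\to}0. \tag{3.1}
$$
DP leave the term white noise undefined. They draw from it the statements S.1 and S.2 of their Appendix E, which imply (3.1). We state our result under (3.1) as well, so it covers every interpretation that supports those statements. Mere absence of serial correlation cannot be the intended meaning, because the chi-squared limit then fails (Example C.1).

In the last assumption, $F_t=F_t^2$ and $F=(F_1,\dots,F_T)'$ refer to the second subject.

**Assumption 4.** For a fixed matrix $H_0$ with $H_0'\Sigma_FH_0=I_r$, the limit
$$
\Omega=\lim_{T\to\infty}\operatorname{Var}\Big(\frac1{\sqrt T}\sum_{t=1}^T\operatorname{vech}(H_0'F_tF_t'H_0-I_r)\Big)
$$
exists and is positive definite. Moreover, $\Omega(FH_0)\overset{p}{\to}\Omega$ and $W(FH_0)\overset{d}{\to}\chi^2(r(r+1)/2)$.

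In the labels of DP, Assumptions 1 and 3 follow from A.2, A.3(ii)–(iii) and CR.3, and Assumption 2 follows from CR.1. Assumption 4 is their W.1; Remark C.1 checks that their $H_0$ has the stated normalization. Their assumptions A.3(i), CR.2 and CR.4 are not needed, nor is the convergence in CR.1.

### 3.3 Limiting distribution under the null

**Proposition 3.1.** *Suppose that Assumptions 1–4 hold and that*
$$
\frac{\sqrt T}{d}\to0,\qquad \frac{b_T}{\min\{d,T\}}\to0. \tag{3.2}
$$
*Under the null hypothesis (2.1), $W(\widehat F)-W(FH_0)\overset{p}{\to}0$, and hence*
$$
W(\widehat F)\overset{d}{\to}\chi^2(r(r+1)/2).
$$
*The same is true if Assumption 3 is replaced by (3.1) for both subjects.*

DP assume $\sqrt T/d\to0$, $b_T=O(T^{1/3})$ and $T^{2/3}/d\to0$. The first two conditions already imply (3.2), so the proposition contains their Proposition 3.1.

### 3.4 Proof idea

Put $\rho=\min\{d,T\}^{-1/2}$, and let $\widehat P_3$ project onto the $r$ leading eigenvectors of $Y'Y$. All three projections $\widehat P_j$ are within $O_p(\rho)$ of $P$. This alone is insufficient, because the statistic multiplies differences between the two halves by $\sqrt T$.

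The missing order comes from idempotence. With $Q_j=I_d-\widehat P_j$, we have $Q_j=Q_j^2$, and so
$$
\widehat P_3\widehat P_k-I_d=Q_3Q_k-Q_3^2-Q_k^2. \tag{3.3}
$$
After multiplication by $P$ on both sides, every term on the right is a product of two matrices of order $\rho$.

To use this, we replace $\widehat F_t$ by $Z_t=\Lambda_2^+\widehat\Lambda\widehat F_t$, which equals $\Lambda_2^+\widehat P_3\widehat P_kX_t^2$ on $J_k$. By (3.3) and simple bounds on the errors, the second moments of $Z_t$ and $F_t$ agree on each half up to $O_p(\rho^2)=o_p(T^{-1/2})$. The change of coordinates cancels exactly in the Wald statistic, so its limit never has to be found.

## 4 Conclusions

The null limit of the test of DP follows from a first-order bound on three projections, the identity (3.3) and the invariance of the Wald statistic. Their separate power analysis is not treated here.

The proof uses no independence between the subjects. It also applies to unequal sample sizes $T_1$ and $T_2=T$, with $\rho=\min\{d,T_1,T_2\}^{-1/2}$ and with (3.2) replaced by $(\sqrt T+b_T)\rho^2\to0$. In particular, it covers the samples before and after a break at a known fraction of a single series.

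## Appendix A. Auxiliary results under the null hypothesis

We first check that Assumptions 1 and 3 give (3.1). Write
$$
\frac1T\sum_t\varepsilon_t\varepsilon_t'-\Gamma_\varepsilon(0)
=\sum_{i,j\ge0}D_i\Big[\frac1T\sum_t\big(w_{t-i}w_{t-j}'-\mathrm Ew_{t-i}w_{t-j}'\big)\Big]D_j'.
$$
Each bracket averages $T$ centered, uncorrelated matrices, so its expected squared Frobenius norm is at most $Md^2/T$. The left side therefore has expected norm $O(d/\sqrt T)$. Since $\|\Gamma_\varepsilon(0)\|\le M$, the second part of (3.1) follows. The same calculation for $F_t$ gives the bound $O(1/\sqrt T)$, and hence the first part.

The rest of this appendix uses only (2.1), (3.1) and Assumptions 1 and 2. **From here on, $X_t^k$, $\Lambda_k$ and $\varepsilon_t^k$ are divided by $\sqrt d$**, and $Y$ and $\widehat\Lambda$ are rescaled accordingly. This changes neither the projections nor $\widehat F$. For each subject we now have
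$$
\|\Lambda\|,\|\Lambda^+\|\le\sqrt M,\quad
\sum_h\|\Gamma_\varepsilon(h)\|\le\frac Md,\quad
\mathrm E\|\varepsilon_t\|^4\le M,\quad
\mathrm E\|\Lambda'\varepsilon_t\|^4\le\frac M{d^2}. \tag{A.1}
$$
For vector series $x$ and $y$, define
$$
\langle x,y\rangle_k=\frac1T\sum_{t\in J_k}x_ty_t',\qquad
\langle x,y\rangle=\langle x,y\rangle_1+\langle x,y\rangle_2,\qquad
|x|_4=\Big(\frac1T\sum_{t=1}^T\|x_t\|^4\Big)^{1/4}.
$$
By Hölder's inequality, both $\langle x,y\rangle_k$ and $\langle x,y\rangle$ have norm at most $|x|_4|y|_4$.

The first lemma says that projecting the errors by $P$ gains a factor $\rho$, and that averaging them against the factors gains another.

**Lemma A.1.** *For either subject and either half $J_k$, we have $|F|_4+|\varepsilon|_4=O_p(1)$ and*
$$
|P\varepsilon|_4=O_p(\rho),\qquad
\langle\varepsilon,F\rangle_k=O_p(\rho),\qquad
P\langle\varepsilon,F\rangle_k=O_p(\rho^2).
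$$

*Proof:* The bounds on $|\cdot|_4$ follow from Markov's inequality, the fourth moment bounds and $P=(\Lambda^+)'\Lambda'$. For a nonrandom orthogonal projection $\Pi$, independence and (A.1) give
$$
\mathrm E\|\Pi\langle\varepsilon,F\rangle_k\|_F^2
=\frac1{T^2}\sum_{s,t\in J_k}\mathrm E(F_s'F_t)\operatorname{tr}\big(\Pi\,\Gamma_\varepsilon(t-s)\big)
\le\frac{M\operatorname{tr}(\Sigma_F)\operatorname{rank}(\Pi)}{dT}.
$$
Take $\Pi=I_d$ and $\Pi=P$. ∎

**Lemma A.2.** *We have $\widehat P_j-P=O_p(\rho)$ for $j=1,2,3$.*

*Proof:* Each of the series $X^1$, $X^2$ and $Y$ has the form $x_t=\Lambda F_t+\eta_t$, with the loadings and factors of one subject. Thus
$$
\langle x,x\rangle=\Lambda\langle F,F\rangle\Lambda'+R,\qquad
R=\Lambda\langle F,\eta\rangle+\langle\eta,F\rangle\Lambda'+\langle\eta,\eta\rangle .
$$
We show first that it is enough to have
$$
R=o_p(1),\qquad RP=O_p(\rho). \tag{A.2}
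$$
Let the columns of $A$ be the $r$ leading orthonormal eigenvectors of $\langle x,x\rangle$, and let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ hold their eigenvalues. By Weyl's inequality, (3.1) and (A.2),
$$
\lambda_r\ge\lambda_r(\Sigma_F)/M-o_p(1),\qquad \lambda_{r+1}=o_p(1). \tag{A.3}
$$
Multiply $AD=\langle x,x\rangle A$ by $Q=I_d-P$. Since $Q\Lambda=0$, we get $QAD=QRPA+QRQA$, and therefore
$$
(\lambda_r-\|R\|)\,\|QA\|\le\|RP\|.
$$
Hence $QA=O_p(\rho)$. As $AA'$ and $P$ are orthogonal projections of rank $r$,
$$
\|AA'-P\|_F^2=2r-2\|PA\|_F^2=2\|QA\|_F^2=O_p(\rho^2).
$$

It remains to verify (A.2). For $X^1$ and $X^2$ we have $\eta=\varepsilon$. The two cross terms in $R$ are $O_p(\rho)$ by Lemma A.1, and $\langle\varepsilon,\varepsilon\rangle=o_p(1)$ by (3.1). Also $\|\langle\varepsilon,\varepsilon\rangle P\|\le|\varepsilon|_4|P\varepsilon|_4=O_p(\rho)$. This proves the lemma for $j=1,2$.

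For $Y$ we have $\eta_t=P\varepsilon_t^2+(\widehat P_k-P)X_t^2$ on $J_k$. Lemma A.1 and the cases just proved give
$$
|\eta|_4=O_p(\rho). \tag{A.4}
$$
So $R=O_p(\rho)$, which settles $j=3$. ∎

From now on, $\Lambda$, $F_t$ and $\varepsilon_t$ belong to the second subject. Set $N=\Lambda^+\widehat\Lambda$ and $Z_t=N\widehat F_t$.

**Lemma A.3.** *We have $|Z-F|_4=O_p(\rho)$ and $\langle Z,Z\rangle_k-\langle F,F\rangle_k=O_p(\rho^2)$ for $k=1,2$.*

*Proof:* Both $\widehat\Lambda\widehat F'$ and $\widehat P_3Y'$ equal the singular value decomposition of $Y'$ truncated at rank $r$. Hence $Z_t=\Lambda^+\widehat P_3\widehat P_k(\Lambda F_t+\varepsilon_t)$ on $J_k$. Put $B_k=P(\widehat P_3\widehat P_k-I_d)$. Using $\Lambda^+\Lambda=I_r$, $\Lambda^+P=\Lambda^+$ and $P\Lambda=\Lambda$, we obtain
$$
e_t:=Z_t-F_t=\Lambda^+\big(P\varepsilon_t+B_k\varepsilon_t+B_kP\Lambda F_t\big),\qquad t\in J_k. \tag{A.5}
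$$
By Lemma A.2, $\|PQ_j\|=\|Q_jP\|=\|(P-\widehat P_j)P\|=O_p(\rho)$, while $\|Q_j\|\le1$. The identity (3.3) therefore yields
$$
B_k=O_p(\rho),\qquad B_kP=O_p(\rho^2). \tag{A.6}
$$
Insert (A.6) and Lemma A.1 into (A.5). This gives $|e|_4=O_p(\rho)$ and
$$
\langle e,F\rangle_k=\Lambda^+\big(P\langle\varepsilon,F\rangle_k+B_k\langle\varepsilon,F\rangle_k+B_kP\Lambda\langle F,F\rangle_k\big)=O_p(\rho^2).
$$
Finally, $\langle Z,Z\rangle_k-\langle F,F\rangle_k=\langle e,F\rangle_k+\langle F,e\rangle_k+\langle e,e\rangle_k$, and the last term has norm at most $|e|_4^2$. ∎

**Remark A.1.** At the corresponding point, in the proof of their Proposition 3.2, DP use only $O_p(\rho)$ bounds on the rotation errors of the two halves. They treat $T^{-1/2}\sum_{t\in J_1}F_tF_t'$ as bounded in probability, although it is of order $\sqrt T$. The second bound in (A.6) supplies the additional order that is needed.

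## Appendix B. Proof of Proposition 3.1

Replace $F_t$ by $H_0'F_t$ and $\Lambda$ by $\Lambda(H_0')^{-1}$. The data are unchanged and the assumptions persist with a different $M$, so we may take $H_0=\Sigma_F=I_r$. Since the variance in Assumption 4 converges, $\langle F,F\rangle=I_r+O_p(T^{-1/2})$. By $\langle\widehat F,\widehat F\rangle=I_r$ and Lemma A.3,
$$
NN'=\langle Z,Z\rangle=I_r+O_p(\rho). \tag{B.1}
$$
In particular, $N$ is nonsingular with probability tending to one, and we work on this event.

*Step 1: Invariance.* Let $U$, $\widehat U$ and $\widetilde U$ be the matrices whose $t$th rows are, respectively,
$$
\operatorname{vech}(F_tF_t'-I_r)',\qquad
\operatorname{vech}(\widehat F_t\widehat F_t'-I_r)',\qquad
\operatorname{vech}(Z_tZ_t'-NN')'.
$$
Let $\sigma\in\mathbb R^T$ equal $1$ on $J_1$ and $-1$ on $J_2$, and let $K=(\kappa((s-t)/b_T))_{s,t\le T}$. Then $V(F)=U'\sigma/\sqrt T$ and $\Omega(F)=U'KU/T$, and likewise for $\widehat F$ and $\widehat U$. Define
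$$
\widetilde V=\widetilde U'\sigma/\sqrt T,\qquad \widetilde\Omega=\widetilde U'K\widetilde U/T.
$$
The map $S\mapsto NSN'$ is a linear bijection of the symmetric matrices, so $\operatorname{vech}(NSN')=L\operatorname{vech}(S)$ for a nonsingular $L$. Thus $\widetilde U=\widehat UL'$, which gives $\widetilde V=LV(\widehat F)$ and $\widetilde\Omega=L\Omega(\widehat F)L'$. Whenever $\widetilde\Omega$ is nonsingular, so is $\Omega(\widehat F)$, and
$$
W(\widehat F)=\widetilde V'\,\widetilde\Omega^{-1}\widetilde V. \tag{B.2}
$$

*Step 2: The difference between the halves.* The centering terms cancel because the entries of $\sigma$ sum to zero. By Lemma A.3 and (3.2),
$$
\|\widetilde V-V(F)\|\le\sqrt T\sum_{k=1}^2\big\|\langle Z,Z\rangle_k-\langle F,F\rangle_k\big\|_F=O_p(\sqrt T\rho^2)=o_p(1). \tag{B.3}
$$

*Step 3: The long-run variance.* Let $\Delta=\widetilde U-U$. We have $\|Z_tZ_t'-F_tF_t'\|_F\le\|Z_t-F_t\|(\|Z_t\|+\|F_t\|)$. The Cauchy–Schwarz inequality, Lemma A.3 and (B.1) then give
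$$
T^{-1/2}\|\Delta\|_F\le|Z-F|_4\big(|Z|_4+|F|_4\big)+\|NN'-I_r\|_F=O_p(\rho).
$$
The matrix $K$ is the Gram matrix of the functions $b_T^{-1/2}\mathbf 1_{[t,t+b_T]}$ in $L^2(\mathbb R)$, so it is positive semidefinite. Its row sums show that $\|K\|\le1+2b_T$. By (3.2),
$$
\gamma:=T^{-1/2}\|K^{1/2}\Delta\|=O_p\big(\rho\sqrt{1+2b_T}\big)=o_p(1).
$$
On the other hand, $T^{-1}\|K^{1/2}U\|^2=\|\Omega(F)\|=O_p(1)$ by Assumption 4. Expanding $(U+\Delta)'K(U+\Delta)$ yields
$$
\|\widetilde\Omega-\Omega(F)\|\le2\gamma\|\Omega(F)\|^{1/2}+\gamma^2=o_p(1).
$$

*Step 4: Conclusion.* Both $\widetilde\Omega$ and $\Omega(F)$ converge in probability to the positive definite matrix $\Omega$. They are thus nonsingular with probability tending to one, and both inverses converge to $\Omega^{-1}$. Moreover, $\|V(F)\|^2\le\|\Omega(F)\|\,W(F)=O_p(1)$. Together with (B.2) and (B.3), this gives $W(\widehat F)=W(F)+o_p(1)$. The chi-squared limit follows from Assumption 4. ∎

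## Appendix C. Discussion of the assumptions

This appendix concerns only the relation to the formulation of DP. It is not used in the proof above.

**Remark C.1.** DP take $H_0$ to be the probability limit of a matrix $H$. In the scaling of Appendix A, this matrix is $H=\Lambda'\Lambda\langle F,\widehat F\rangle D^{-1}$, where $D$ holds the $r$ leading eigenvalues of $YY'/T$. The eigenvector equation gives
$$
\widehat F-FH=T^{-1}(YY'-F\Lambda'\Lambda F')\,\widehat FD^{-1}.
$$
By (A.4), $Y-F\Lambda'=O_p(\sqrt T\rho)$, and by (A.3), $D^{-1}=O_p(1)$. Hence $\widehat F-FH=o_p(\sqrt T)$, and so $H'\langle F,F\rangle H\overset{p}{\to}I_r$. Any probability limit $H_0$ of $H$ therefore satisfies $H_0'\Sigma_FH_0=I_r$, as required in Assumption 4.

**Example C.1.** We show, in the original scaling, that white noise must mean more than absence of serial correlation. Take $r=1$, $d=T$, $b_T=T^{1/3}$ and $\Lambda_1=\Lambda_2=\mathbf 1$, the vector of ones. Let the factors be independent standard normal variables. Set $\varepsilon_t^2=0$ and $\varepsilon_t^1=2v_t\xi$, where the $v_t$ and the $d$ entries of $\xi$ are independent symmetric signs, independent of the factors.

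The series $\{\varepsilon_t^1\}$ is stationary and serially uncorrelated, with bounded entries and covariance $4I_d$, and $\mathrm E(\mathbf 1'\varepsilon_t^1)^4\le48d^2$. The null hypothesis and all assumptions of DP thus hold under the weak reading, with $H_0=1$. However,
$$
\frac1{dT}\sum_tX_t^1X_t^{1\prime}=\frac{\mathbf 1\mathbf 1'+4\xi\xi'}d+o_p(1),\qquad \frac{\xi'\mathbf 1}d\overset{p}{\to}0.
$$
The leading eigenvector aligns with $\xi$, so $\|\widehat P_1\mathbf 1\|=o_p(\sqrt d)$, while $\widehat P_2\mathbf 1=\mathbf 1$.

Let $(\lambda,q)$ be the leading eigenpair of $Y'Y/T$. Then $\lambda/d\overset{p}{\to}1/2$ and, up to a common sign, $\widehat F_t=c_kF_t$ on $J_k$ with $c_k=q'\widehat P_k\mathbf 1/\sqrt\lambda$. Hence $c_1\overset{p}{\to}0$, and the normalization of $\widehat F$ forces $c_2^2\overset{p}{\to}2$. It follows that $V(\widehat F)/\sqrt T\overset{p}{\to}-1$, whereas $\Omega(\widehat F)=O_p(b_T)$ because $\|K\|\le1+2b_T$. Therefore $W(\widehat F)\overset{p}{\to}\infty$.
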